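# Exact Approximation Order of Feedforward Neural Network Output Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how well a smooth probability density on $\mathbb R^k$ can be approximated by the output distribution of a ReLU or Leaky ReLU network with $d\ge k$ independent uniform inputs. For a fixed number $L\ge2$ of hidden layers of width $N$, the smallest error is of order exactly $N^{-Ld(d-k+1)}$ in total variation and $N^{-Ld(d-k+2)}$ in Wasserstein distance. This holds for every Gaussian density, and for every smooth positive density on the cube that is not a polynomial of degree at most $d-k$. For smooth densities on the real line, such as the Gaussian, we obtain the same exponents with one hidden layer.

**Keywords:** neural network, generative model, approximation order, spline

**MSC codes:** 68T07, 41A25, 41A15, 60E05, 65C10

## 1 Introduction

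This paper is motivated by the use of a neural network as a probabilistic model. Abbas-Turki et al. (2023) propose to approximate the distribution of a random variable by that of a Leaky ReLU network with $d$ uniform inputs. They show that the cumulative distribution function of the output is a polynomial of degree at most $d$ between consecutive "levels", and they compute it. They do not address how accurate such a model can be.

Their theorem suggests a limit. A network with $L$ hidden layers of width $N$ has $O(N^{Ld})$ levels. A density with that many pieces of degree $d-1$ stays at distance at least of order $N^{-Ld^2}$ from a smooth non-polynomial density. However, the network has only $O(N^2)$ parameters with which to control these pieces. We prove that the limit is nevertheless attained. More generally, for $L\ge 2$ and any output dimension $k\le d$, the best errors are, up to constant factors,

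$$N^{-Ld(d-k+1)}\ \text{ in total variation},\qquad N^{-Ld(d-k+2)}\ \text{ in Wasserstein distance}.\tag{1.1}$$

The order of approximation thus grows linearly with the depth and quadratically with the number of inputs.

Most earlier quantitative work concerns inputs of low dimension. Bailey and Telgarsky (2018) give upper and lower Wasserstein bounds for the uniform target when $d<k$. They also convert a uniform variable into a normal one with polylogarithmically many neurons. Perekrestenko et al. (2020) and Mukherjee et al. (2021) generate histograms from one input, and Yang et al. (2022) obtain the Wasserstein rate $(N^2L)^{-1/k}$ under moment conditions alone. For smooth targets and $d=k$, the usual method is to approximate a transport map, as in Zech and Marzouk (2022). At fixed depth, the error in approximating a smooth non-affine map is at least of order $N^{-2L}$ (Yarotsky (2017); Safran and Shamir (2017)). The Wasserstein rate in (1.1) is faster than this whenever $d\ge2$. Two hidden layers can represent every ReLU network (Brunck et al. (2026)), but (1.1) shows that each further layer improves the rate. We know of no earlier matching bounds for $d\ge k$ and $d\ge2$.

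Our upper bound has two ingredients. The first is an exact decomposition of a smooth density into a mixture with rapidly decreasing weights. Each component is either uniform on a simplex, or supported on a parallelepiped and varying in only one direction. The second is a network in which all $d$ inputs, in all $L$ layers, refine that one direction. Several ideas are borrowed. Mixtures of sums of uniform variables go back to Marsaglia and Bray (1964), and reusing a uniform variable after a discrete draw is a standard simulation device (Devroye (1986)). Signed sums of ridge functions give dimension-free rates in Siegel and Xu (2022). Here the sum must be positive and its terms must be supported on parallelepipeds, which is the main difficulty. The lower bound combines the usual count of affine pieces (Raghu et al. (2017)) with the polynomial structure of the output.

Section 2 states the main result as Theorem 2.1. Section 3 proves the mixture decomposition. Section 4 constructs the networks, and Section 5 works out an example. Appendix A collects facts about splines, and Appendix B proves the lower bound.

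## 2 Output distribution

The activation function is

$$a(z):=a_+\max\{z,0\}+a_-\min\{z,0\},\qquad a_+,a_-\ge0,\quad a_+\ne a_-,\tag{2.1}$$

and $\mathbf a$ applies it to each coordinate. Fix integers $d\ge k\ge1$ and put

$$m:=d-k+1.$$

Let $\mathscr N(L,N)$ be the set of maps

$$G=T_{L+1}\circ\mathbf a\circ T_L\circ\cdots\circ\mathbf a\circ T_1:\mathbb R^d\to\mathbb R^k,\tag{2.2}$$

where the $T_l$ are arbitrary affine maps and each of the $L$ hidden layers has at most $N$ neurons. The input $X$ is uniform on $[0,1]^d$.

We use the total variation norm and the Wasserstein distance,

$$\operatorname{dist}_0(\mu,\mu'):=\sup_{|\varphi|\le1}\int\varphi\,d(\mu-\mu'),\qquad \operatorname{dist}_1(\mu,\mu'):=\sup_{\operatorname{Lip}\varphi\le1}\int\varphi\,d(\mu-\mu').$$

Inside these distances, a random variable or a density stands for its distribution. The best errors for a target density $f$ are

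$$E_j(N):=\inf_{G\in\mathscr N(L,N)}\operatorname{dist}_j(G(X),f),\qquad j\in\{0,1\}.\tag{2.3}$$

**Assumption 2.1** *The set $\Omega$ is $[0,1]^k$ or $\mathbb R^k$. The probability density $f$ is positive and $C^\infty$ on $\Omega$, vanishes elsewhere, and has finite moments of all orders. For every multi-index $\alpha$ there is a constant $C_\alpha$ such that*

$$|\partial^\alpha f(y)|\le C_\alpha(1+|y|)^{C_\alpha}f(y),\qquad y\in\Omega.\tag{2.4}$$

Every smooth positive density on the closed cube satisfies this assumption. So does every finite mixture of Gaussian densities on $\mathbb R^k$.

**Lemma 2.1** *For every $G\in\mathscr N(L,N)$ there are at most $CN^{Ld}$ hyperplanes in $\mathbb R^k$ such that, on each component of their complement, $G(X)$ has a polynomial density of degree less than $m$. The constant $C$ depends only on $d$ and $L$.*

**Proof.** Cut the cube into $d!$ simplices. Suppose that the output of one layer is affine on a simplex. The next layer cuts this simplex by at most $N$ hyperplanes, and is affine on each simplex of the barycentric subdivision of the resulting complex.

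These simplices correspond to flags of faces $F_0\subset\dots\subset F_d$. The affine hulls in a flag are determined by an ordered list of $d$ hyperplanes, chosen among the $N$ cuts and the $d+1$ facets. Given $F_{i-1}$ and the affine hull of $F_i$, there are at most two choices of $F_i$. Hence there are at most $(2(N+d+1))^d$ flags.

After $L$ layers, $G$ is affine on each of $O(N^{Ld})$ simplices with disjoint interiors. Apply Property A.3 to each of them. □

**Theorem 2.1** *Let $f$ satisfy Assumption 2.1 and let $j\in\{0,1\}$. The following bounds hold for all $N\ge1$, with constants independent of $N$.*

(i) *If $L\ge1$ and $f$ is not a polynomial of degree at most $d-k$ on $\Omega$, then*
$$E_j(N)\ge C^{-1}N^{-Ld(d-k+1+j)}.$$

(ii) *If $L\ge2$, then*
$$E_j(N)\le C\,N^{-Ld(d-k+1+j)}.$$

(iii) *If $L=1$ and $\Omega=\mathbb R$, then $E_j(N)\le C_\varepsilon N^{-d(d+j)+\varepsilon}$ for every $\varepsilon>0$.*

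**Proof.** The three statements are Property B.1, Theorem 4.1 and Theorem 4.2. □

**Remark 2.1** If $d<k$, every output distribution is singular and no approximation in total variation is possible. Some exception for polynomials is needed in (i), since the uniform density is generated exactly. For $L=1$, we do not determine the exponent outside the case (iii).

**Remark 2.2** For $k=1$ and $L\ge2$, under the hypothesis of (i), the best uniform error between the cumulative distribution functions is of order exactly $N^{-Ld(d+1)}$. The additional arguments appear at the ends of the proofs of Lemma 4.2, Theorem 4.1 and Property B.1.

## 3 Mixtures on polytopes

This section proves Theorem 3.1, the decomposition of $f$ into a mixture. Section 3.1 writes a polynomial as a signed combination of simple densities plus a small remainder. Section 3.2 removes the signs and iterates on the remainder.

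**Notation 3.1** (i) *We fix $p\in(0,1)$ and an integer $r\ge k/p$. The B-spline $B_r$ is the density of a sum of $r$ independent uniform variables on $[0,1]$.*

(ii) *Points of $Q:=[0,1]^k$ are written $z=(z_1,z')$. Functions on $Q$ are extended by zero, and identities between functions hold almost everywhere. We put $\|g\|:=\max_{|\alpha|\le r}\sup_Q|\partial^\alpha g|$.*

(iii) *For an invertible affine map $A$ of $\mathbb R^k$, we put $g_A:=g\circ A^{-1}$ and $|A|:=\operatorname{vol}(AQ)$.*

(iv) *We put $\beta(z):=rB_r(rz_1)\mathbf 1_Q(z)$, which is a probability density. The space $\mathscr R$ is the linear span of the functions $\mathbf 1_{AQ}$ and $\beta_A$ with $AQ\subset Q$.*

**Definition 3.1** *An elementary density is either a ridge density $\beta_A/|A|$ or the uniform density on a $k$-simplex. The cost of a function $g\ge0$ is*

$$\kappa(g):=\inf\Big\{\sum_c w_c^p\ \Big|\ g=\sum_c w_ce_c,\ w_c\ge0,\ e_c\text{ elementary}\Big\}\in[0,\infty],$$

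*where the sums are finite or countable.*

**Property 3.1** (i) *The cost is countably subadditive, and $\kappa(tg_A)=(t|A|)^p\kappa(g)$ for $t>0$.*

(ii) *For every $\rho\in\mathscr R$ there is $K>0$ such that both $K\mathbf 1_Q+\rho$ and $K\mathbf 1_Q-\rho$ are nonnegative and have finite cost.*

**Proof.** Part (i) follows from the definition. For (ii), it suffices to treat the generators of $\mathscr R$. A nonnegative step function on finitely many polytopes has finite cost, by triangulation. This settles $\mathbf 1_Q\pm\mathbf 1_{AQ}$ and $r\mathbf 1_Q+\beta_A$. Finally,

$$r\mathbf 1_Q-\beta_A=r(\mathbf 1_Q-\mathbf 1_{AQ})+(r\mathbf 1_Q-\beta)_A,$$

and Property A.2 gives $\kappa(r\mathbf 1_Q-\beta)\le 2r\sum_{l\ge1}2^{-lp}<\infty$. □

### 3.1 Reduction of polynomials

**Definition 3.2** *A remainder is a finite sum $\sum_i(g_i)_{A_i}$ with $g_i\in C^r(Q)$ and $A_iQ\subset Q$. Its height and its size are respectively*

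$$\operatorname{ess\,sup}\sum_i\|g_i\|\mathbf 1_{A_iQ}\qquad\text{and}\qquad\sum_i(\|g_i\|\,|A_i|)^p.$$

*A function on $Q$ is reducible if there is a constant $H$ such that, for every $\eta>0$, the function is an element of $\mathscr R$ plus a remainder of height at most $H$ and size at most $\eta$. It is strongly reducible if this holds for every $H>0$.*

Both classes are vector spaces. They are stable under $g\mapsto g_A$ when $AQ\subset Q$, and in particular under permutations of the coordinates.

**Lemma 3.1** *Let $\nu\ge0$ be an integer and let $\ell$ be a linear form in $z'$. If $\omega\in C_c^\infty(0,1)$ is orthogonal to the polynomials of degree less than $\nu$, then $\omega(z_1)\ell(z')^\nu$ is strongly reducible.*

**Proof.** By the orthogonality, $\omega=\psi^{(\nu)}$ for some $\psi\in C_c^\infty(0,1)$. We first show that $\psi(z_1+s\ell(z'))$ is strongly reducible for every sufficiently small $s\ge0$.

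Let $\psi_\delta=\sum_ic_iB_r(\cdot/\delta-i)$ be the spline of Property A.1 (ii). Its nonzero terms are supported within $r\delta$ of the support of $\psi$. For small $s$ and $\delta$, each term of $\psi_\delta(z_1+s\ell(z'))$ is therefore a multiple of some $\beta_A$ with $AQ\subset Q$.

Rescale a mesh interval $[i\delta,(i+1)\delta]$ to $[0,1]$. There $\psi_\delta$ is a polynomial of degree less than $r$, uniformly within $O(\delta^r)$ of $\psi$. Also, $\psi$ is within $O(\delta^r)$ of its Taylor polynomial of degree $r-1$ in the $C^r$ norm. All norms on these polynomials are equivalent, so the rescaled error $\psi-\psi_\delta$ has $C^r$ norm $O(\delta^r)$.

Thus $(\psi-\psi_\delta)(z_1+s\ell(z'))$ is a remainder on $O(1/\delta)$ non-overlapping parallelepipeds of volume $\delta$. Its height is $O(\delta^r)$ and its size is $O(\delta^{(r+1)p-1})$. Both tend to zero with $\delta$, which proves the claim.

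Now consider the difference quotient

$$s^{-\nu}\sum_{i=0}^\nu(-1)^{\nu-i}\binom\nu i\psi(z_1+is\ell)=\ell^\nu\int_{[0,1]^\nu}\omega\big(z_1+s\ell\,(u_1+\dots+u_\nu)\big)\,du.\tag{3.1}$$

For each small $s>0$, the left side is strongly reducible. As $s\to0$, the right side converges to $\omega(z_1)\ell^\nu$ in the norm $\|\cdot\|$. The difference is a one-term remainder of arbitrarily small height and size. □

**Lemma 3.2** *Every polynomial on $Q$ is reducible.*

**Proof.** We first show that $\phi(z_1)\ell(z')^\nu$ is reducible when $\phi$ is piecewise polynomial on $[0,1]$, possibly discontinuous, and orthogonal to the polynomials of degree less than $\nu$.

For small $s>0$, take an interval $I$ of length $s$ at each end of each piece of $\phi$. Parametrize $I$ affinely by $u\in[0,1]$, with $u=0$ at the end of the piece. Multiply $\phi|_I$ by a fixed smooth function of $u$ that equals one near $0$ and zero near $1$. Then cancel the moments of order less than $\nu$ by subtracting a combination of $\nu$ fixed functions in $C_c^\infty(0,1)$ dual to $1,u,\dots,u^{\nu-1}$. Call the result $\theta_I$. Its $C^r$ norm in the variable $u$ is bounded independently of $s$.

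The sum $\sum_I\theta_I(z_1)\ell(z')^\nu$ is therefore a remainder of height $O(1)$ and size $O(s^p)$. The function $\omega:=\phi-\sum_I\theta_I$ vanishes near the ends of all pieces, so it satisfies the hypotheses of Lemma 3.1. This proves the claim.

We now treat monomials, by induction on the number of variables that occur in them. The constant $\mathbf 1_Q$ belongs to $\mathscr R$. After a permutation of the coordinates, any other monomial is $z_1^b\,P(z')$, where $P$ is a monomial of some degree $\nu$ in fewer variables.

The moment vectors $(\int_It^i\,dt)_{0\le i<\nu}$ of intervals $I\subset[0,1]$ span $\mathbb R^\nu$. Hence some step function $\chi$ on $[0,1]$ has the same moments of order less than $\nu$ as $t^b$. The function $\chi(z_1)P(z')$ is a finite combination of functions $P_A$ with $AQ\subset Q$, so it is reducible by induction. By polarization, $P$ is a linear combination of $\nu$-th powers of linear forms. The claim therefore shows that $(z_1^b-\chi(z_1))P(z')$ is reducible as well. □

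### 3.2 Rapidly decreasing weights

**Lemma 3.3** *There are constants $K\ge2$ and $C$ such that $\kappa(K\mathbf 1_Q+g)\le C$ for every $g\in C^r(Q)$ with $\|g\|\le1$.*

**Proof.** Let $M$ be the number of monomials of degree less than $r$. By Lemma 3.2, they have a common height bound $H$. Cut $Q$ into cubes of side $\delta$. On each cube, rescaled to $Q$, Taylor's formula gives

$$g=c_0+\sum_{0<|\alpha|<r}c_\alpha z^\alpha+R,\qquad|c_0|\le1,\quad|c_\alpha|\le\delta,\quad\|R\|\le C_1\delta^r.$$

Replace each nonconstant monomial by a fixed reduction of size at most $\eta$. Summing over the cubes, we obtain

$$g=\rho+\sum_i(g_i)_{A_i},\qquad\rho\in\mathscr R.$$

The remainder satisfies

$$\text{height}\le MH\delta+C_1\delta^r,\qquad\text{size}\le\delta^{-k}\big((C_1\delta^{r+k})^p+M\eta\big).$$

Since $(r+k)p>k$ and $H$ does not depend on $\eta$, we can fix first $\delta$ and then $\eta$ so that both bounds are at most $1/2$.

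The maps $A_i$ do not depend on $g$. Moreover, $\rho$ is a combination, with coefficients in $[-1,1]$, of a finite list of elements of $\mathscr R$ that does not depend on $g$. By Property 3.1, there is $K\ge2$ such that $\frac K2\mathbf 1_Q+\rho$ is nonnegative and has bounded cost, uniformly in $g$.

Put $t_i:=\|g_i\|$ and omit the terms with $t_i=0$. Then

$$K\mathbf 1_Q+g=\Big[\frac K2\mathbf 1_Q+\rho\Big]+K\Big[\frac12\mathbf 1_Q-\sum_it_i\mathbf 1_{A_iQ}\Big]+\sum_it_i\Big(K\mathbf 1_Q+\frac{g_i}{t_i}\Big)_{A_i}.\tag{3.2}$$

By the height bound, the second bracket is a step function with values in $[0,1/2]$ on a fixed polyhedral subdivision. The first two terms of (3.2) thus have total cost at most a constant $C_2$.

The last sum consists of copies of functions of the same form as the left side, and $\sum_i(t_i|A_i|)^p\le1/2$. Apply (3.2) to each of them and repeat. Round $l$ contributes a nonnegative function of cost at most $2^{1-l}C_2$. The terms left after round $l$ satisfy $\sum(t|A|)^p\le2^{-l}$, so their total integral is at most $(K+1)2^{-l/p}$. The contributions therefore sum to $K\mathbf 1_Q+g$, whose cost is at most $2C_2$. □

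**Theorem 3.1** *Under Assumption 2.1, there are elementary densities $e_c$, with supports of diameter at most $\sqrt k$, such that*

$$f=\sum_{c\ge1}w_ce_c,\qquad0\le w_c\le C\,c^{-1/p}.\tag{3.3}$$

**Proof.** For each $v\in\mathbb Z^k$ with $v+Q\subset\Omega$, cut $v+Q$ into cubes of side $\delta_v:=1/\lceil M(1+|v|)^M\rceil$, where $M$ is a large constant. By (2.4) with $|\alpha|=1$, the oscillation of $\log f$ on these cubes tends to zero as $M\to\infty$, uniformly in $v$. Using (2.4) for $|\alpha|\le r$, we can thus fix $M$ so that on every small cube $y_0+\delta_vQ$,

$$f(y_0+\delta_vz)=f(y_0)\big(1+g(z)/K\big),\qquad\|g\|\le1.$$

By Lemma 3.3, the restriction of $f$ to this cube has cost at most a constant times the $p$-th power of its integral. Hence

$$\kappa(f)\le C\sum_v\delta_v^{-k}\Big(\int_{v+Q}f\Big)^p.$$

This sum is finite because all moments of $f$ are finite. By positivity, each component is supported in its small cube. Arrange the weights in decreasing order. Then $c\,w_c^p\le\sum_iw_i^p<\infty$, which gives (3.3). □

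## 4 Construction of the networks

The construction has four parts. The first two provide gates and digits, and use them to approximate one B-spline. The last two assemble the networks of Theorem 2.1 (ii) and (iii).

### Part 1. Gates

A *gated network* is a feedforward network whose hidden units compute $v\,\mathbf 1_{\{u>0\}}$, where $u$ and $v$ are affine functions of the previous layer. Its output is affine in the last hidden layer. We require that, almost surely, no argument $u$ vanishes. A gate with $u=1$ carries a value to the next layer.

**Lemma 4.1** *The output distribution of a gated network with $L$ hidden layers of width at most $N/4$ is a limit, in both distances, of output distributions of networks in $\mathscr N(L,N)$.*

**Proof.** Replace each gate by $(\lambda u+v)^+-(\lambda u)^+$. This takes four neurons, because

$$z^+=\frac{a_+a(z)+a_-a(-z)}{a_+^2-a_-^2}.$$

The replacement equals the gate when $\lambda|u|>|v|$. By induction on the layers, at almost every input the two networks agree for all large $\lambda$. The replacement is also bounded in absolute value by $|v|$, so the outputs are bounded uniformly in $\lambda$. Dominated convergence gives both limits. □

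### Part 2. Digits

Let $U$ be uniform on $[0,1]$, and let a distribution with $s$ outcomes be given. Cut $[0,1]$ at $0=\tau_0<\dots<\tau_s=1$ into intervals whose lengths are the probabilities of the outcomes. The interval containing $U$ selects an outcome. The relative position of $U$ in that interval is the *residual*, which is uniform on $[0,1]$ and independent of the outcome.

We call this operation an *extraction*. The residual and all functions of the outcome are linear combinations of the $2s$ gates

$$\mathbf 1_{\{U>\tau_i\}},\qquad U\,\mathbf 1_{\{U>\tau_i\}},\qquad0\le i<s.\tag{4.1}$$

Let $r>m$, and let $\Xi'$ be a sum of $r-m$ independent uniform variables on $[0,1]$. By Carathéodory's theorem, some variable $\Xi$ with at most $m+1$ values in $[0,r]$ has the same first $m$ moments as $\Xi'$.

Given positive integers $n_1,\dots,n_q$, called radices, we define independent *digits* $Z_1,\dots,Z_q$. The digit $Z_l$ is a sum of $r$ independent uniform variables on $\{0,\dots,n_l-1\}$, except that an independent copy of $\Xi$ is added to $Z_q$. Each $Z_l$ has at most $(m+1)rn_l$ values. With further independent uniform variables $U_1,\dots,U_m$ on $[0,1]$, put

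$$Y:=\sum_{l=1}^q\frac{Z_l}{n_1\cdots n_l}+h(U_1+\dots+U_m),\qquad h:=\frac1{n_1\cdots n_q}.\tag{4.2}$$

**Lemma 4.2** *For $j\in\{0,1\}$, we have $\operatorname{dist}_j(Y,B_r)\le Ch^{m+j}$. The two cumulative distribution functions differ by at most $Ch^{m+1}$. The constant depends only on $m$ and $r$.*

**Proof.** A uniform variable on $[0,1]$ has $q$ independent uniform digits in the radices $n_1,\dots,n_q$, followed by $h$ times an independent uniform variable. Regrouping the terms of (4.2), we find

$$Y\overset{\text{law}}=V+D+h\Xi,\qquad\text{while}\qquad V+D+h\Xi'\ \text{ has density }B_r.\tag{4.3}$$

Here $V$ is a sum of $m$ uniform variables on $[0,1]$, $D$ is a sum of $r-m$ uniform variables on $\{0,h,\dots,1-h\}$, and all variables are independent.

For a smooth test function $\varphi$, put $\Phi(t):=E\varphi(V+D+t)$. Then $\Phi^{(m)}(t)=E\,\Delta^m\varphi(D+t)$, where $\Delta$ is the forward difference with step one. Hence

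$$|\Phi^{(m+j)}|\le2^m\sup|\varphi^{(j)}|.$$

The Taylor polynomial of $\Phi$ of degree $m+j-1$ has the same expectation at $h\Xi$ and at $h\Xi'$. It follows that

$$|E\Phi(h\Xi)-E\Phi(h\Xi')|\le2^{m+1}(rh)^{m+j}\sup|\varphi^{(j)}|,$$

which proves the first statement.

For the second, let $\varphi$ be the indicator of a half-line. The formula for $\Phi^{(m)}$ still holds in the weak sense. The variable $D$ lies in $h\mathbb Z$ and its atoms have mass at most $h$, so $\Phi^{(m)}$ varies by $O(h)$ on $[0,rh]$. On that interval, $\Phi$ is thus within $O(h^{m+1})$ of a polynomial of degree $m$. The equality of moments concludes the proof. □

### Part 3. At least two hidden layers

**Theorem 4.1** *Under Assumption 2.1, if $L\ge2$, then $E_j(N)\le CN^{-Ld(m+j)}$.*

**Proof.** Put $q:=Ld$, $\gamma:=q(m+1)$, $p:=1/(2\gamma+2)$ and $r:=k/p$, and take the mixture (3.3). For every integer $n\ge1$, we construct a gated network of width $O(n)$ and error $O(n^{-q(m+j)})$. By Lemma 4.1, this suffices.

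*Truncation.* The components with $c>n$ have total weight $\tau=O(n^{-2\gamma-1})$. Remove them and add $\tau$ to $w_1$. This changes the distribution by at most $2\tau$ in $\operatorname{dist}_0$. By the Cauchy–Schwarz inequality and the finite second moment of $f$, the change in $\operatorname{dist}_1$ is $O(\tau^{1/2})$. Both changes are $O(n^{-\gamma})$.

*Radices.* For $c\le n$, put $n_c:=\lceil n/c^2\rceil$, so that $\sum_{c\le n}n_c\le3n$. We approximate a ridge component $e_c=\beta_{A_c}/|A_c|$ by the distribution of

$$A_c(Y_c/r,\,U_{m+1},\dots,U_d).\tag{4.4}$$

Here $U_1,\dots,U_d$ are independent uniform variables, and $Y_c$ is given by (4.2) with its first $q-d-1$ radices equal to $n$ and its last $d+1$ radices equal to $n_c$. Note that $d-m=k-1$, and that $q\ge d+1$ because $L\ge2$. We call the first $q-d-1$ digits *common*, since their distributions and coefficients do not depend on $c$.

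*Layer 1.* From $X_1$, extract a label $c$ with probability $w_c$, together with the digit $Z_{q-d}$ of $Y_c$ if $c$ is a ridge label. This is one extraction with $O(\sum_cn_c)=O(n)$ outcomes. It also provides the indicator $I_c$ of each label. From $X_2,\dots,X_d$, extract $d-1$ common digits.

*Layers $2,\dots,L-1$.* Each layer extracts $d$ common digits from the $d$ current residuals. It also carries the indicators $I_c$ and the sum $S$ of the terms of (4.2) obtained so far. After layer $L-1$, all $d-1+(L-2)d=q-d-1$ common digits have been extracted.

*Layer $L$.* Each ridge label $c$ has its own gates (4.1), which extract the last $d$ digits of $Y_c$ from the current residuals. In these gates, replace the condition $U>\tau_i$ by $U>\tau_i+2(1-I_c)$. This multiplies each gate by $I_c$. Add the gates $S\mathbf 1_{\{I_c>1/2\}}$ and $\mathbf 1_{\{I_c>1/2\}}$. The layer has $O(\sum_cn_c)=O(n)$ gates.

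Take the final residuals as $U_1,\dots,U_d$. Conditionally on the label, they are independent, uniform, and independent of the digits. The product of $I_c$ and (4.4) is a linear combination of the gates of layer $L$.

*Simplex labels.* For such a label $c$, let $W^c$ be the vector $(X_1,\dots,X_k)$ with its first coordinate rescaled affinely from the interval of that label to $[0,1]$. Conditionally on the label, $W^c$ is uniform on $Q$. Its increasing rearrangement is then uniform on a simplex.

Add to layer 1 gates that carry $X$, and the gates $\mathbf 1_{\{W^c_i>W^c_{i'}\}}$ for $i\ne i'$. For each permutation $\pi$, add to layer 2 gates with values $W^c_{\pi(1)},\dots,W^c_{\pi(k)}$ and $1$, all with the condition

$$I_c+\sum_{i<k}\mathbf 1_{\{W^c_{\pi(i+1)}>W^c_{\pi(i)}\}}>k-\tfrac12.$$

Summing over $\pi$ and applying an affine map gives $I_c$ times a vector whose conditional density is exactly $e_c$. Later layers carry this vector. All simplex labels together need $O(n)$ gates per layer.

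*Error.* The output is the sum of the contributions of all labels. The mesh $h_c$ of $Y_c$ satisfies $h_c\le n^{-q}c^{2(d+1)}\le n^{-q}c^{2q}$. The maps $A_c$ have uniformly bounded Lipschitz constants, by the diameter bound in Theorem 3.1. Lemma 4.2 and the convexity of the distances therefore bound the total error by

$$Cn^{-\gamma}+C\sum_{c\le n}w_ch_c^{m+j}\le Cn^{-\gamma}+C'n^{-q(m+j)}\sum_{c\ge1}c^{-2\gamma-2}c^{2\gamma}=O(n^{-q(m+j)}).$$

When $k=1$, the uniform distance between cumulative distribution functions is convex, affinely invariant and at most $\operatorname{dist}_0$. The same computation, with the second statement of Lemma 4.2, bounds it by $O(n^{-q(m+1)})$. □

### Part 4. One hidden layer

The previous construction uses a second layer to select the map $A_c$. On the real line, it suffices to select a translation.

**Theorem 4.2** *Under Assumption 2.1, if $L=1$ and $\Omega=\mathbb R$, then $E_j(N)\le C_\varepsilon N^{-d(d+j)+\varepsilon}$ for every $\varepsilon>0$.*

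**Proof.** Here $m=d$. Fix $\sigma\in(0,1/2)$ and an integer $r\ge d(d+1)/\sigma$, and put $\delta:=N^{-\sigma}$. Let $R:=\delta^{-b}$, where $b\in(0,1)$ is small enough that $\delta\sup_{|y|\le R+1}|f'/f|\to0$ as $N\to\infty$. Such a $b$ exists by (2.4). With the coefficients of Property A.1 (ii) for $f$, put

$$\tilde f(y):=\sum_{|i\delta|\le R}c_iB_r(y/\delta-i).$$

On the support of each retained term, $c_i=(1+o(1))f(y)$ uniformly. For large $N$, the coefficients are therefore positive and $\tilde f\le2f$.

For $|y|\le R-r\delta$, Property A.1 (ii) and (2.4) give $|f-\tilde f|\le C\delta^r(1+|y|)^Cf$. Elsewhere, $|f-\tilde f|\le f$. Since all moments of $f$ are finite,

$$\int(1+|y|)\,|f-\tilde f|\,dy=O(\delta^r)=O(N^{-d(d+1)}).$$

The same bound holds after normalizing $\tilde f$ to have integral one.

The normalized function is the density of $\delta(J+S)$, where $S$ has density $B_r$ and $J$ is an independent integer variable with $O(N^{2\sigma})$ values. Replace $S$ by the variable $Y$ of (4.2), with $d$ radices equal to $n$. One layer extracts $(J,Z_1)$ from $X_1$, and $Z_l$ from $X_l$ for $l\ge2$. It has $O(N^{2\sigma}n)$ gates, so we may take $n$ of order $N^{1-2\sigma}$. Lemmas 4.1 and 4.2 give $E_j(N)=O(N^{-(1-2\sigma)d(d+j)})$, and $\sigma$ can be arbitrarily small. □

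## 5 Numerical example

We illustrate Part 2 of Section 4 with $d=2$, $k=1$ and the target $B_3$. For total variation, only the first moment of $\Xi$ is needed here, so we take $\Xi=1/2$.

With one hidden layer and radix $n=2$, each input is cut at $1/8$, $1/2$ and $7/8$. This gives digits $Z_1,Z_2\in\{0,1,2,3\}$ and residuals $U_1,U_2$. The gated network outputs

$$Y=\frac{Z_1}2+\frac{Z_2}4+\frac14\Big(\frac12+U_1+U_2\Big),$$

where we have written $\Xi$ separately. Its density is piecewise linear, with the twelve levels $1/8,3/8,\dots,23/8$.

For general $n$ and $L$, the mesh is $h=n^{-2L}$. By (4.3), the output density $g$ is the midpoint rule of step $h$ for the integral $B_3(y)=\int_0^1B_2(y-u)\,du$. For $y\in(i,i+1)$, the integrand has one kink, with slope jump $s_i$, where $(s_0,s_1,s_2)=(1,-2,1)$. Hence

$$B_3(y)-g(y)=\frac{s_i}2\min_{t\in h\mathbb Z}(y-t)^2,\qquad\operatorname{dist}_0(g,B_3)=\frac{h^2}6=\frac1{6\,n^{4L}}.$$

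The exponent $4L$ is the value $Ld^2$ from (1.1).

| Radix $n$ | Outcomes per extraction | Error for $L=1$ | Error for $L=2$ |
|---|---|---|---|
| 2 | 4 | $1.0\times10^{-2}$ | $6.5\times10^{-4}$ |
| 10 | 28 | $1.7\times10^{-5}$ | $1.7\times10^{-9}$ |

Table 1: Values of the exact error formula.

## A Spline preliminaries

### A.1 B-splines

**Property A.1** [de Boor (2001), Chapters IX–XII] *Let $r\ge2$.*

(i) *The function $B_r$ is supported on $[0,r]$ and is a polynomial of degree less than $r$ between consecutive integers. It satisfies*

$$\sum_{i\in\mathbb Z}B_r(t-i)=1,\qquad B_r(t)=2^{1-r}\sum_{i=0}^r\binom riB_r(2t-i).$$

(ii) *For $\delta>0$ and $\psi\in C^r(\mathbb R)$, there are coefficients $c_i$, linear in $\psi$ and equal to $1$ when $\psi=1$, such that $\psi_\delta:=\sum_ic_iB_r(\cdot/\delta-i)$ satisfies*

$$|c_i|\le C\sup_{[i\delta,(i+r)\delta]}|\psi|,\qquad|\psi(t)-\psi_\delta(t)|\le C\delta^r\sup_{|u-t|\le r\delta}|\psi^{(r)}(u)|.$$

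*The constant depends only on $r$.*

**Property A.2** *The function $\mathbf 1_{[0,r]}-B_r$ is a sum of functions $B_r(2^lt-i)$ with coefficients in $[0,1]$, with at most $2r$ terms for each $l\ge1$.*

**Proof.** Put $S_l(t):=\sum_{i=0}^{(2^l-1)r}B_r(2^lt-i)$. Then $S_0=B_r$, $0\le S_l\le\mathbf 1_{[0,r]}$ and $\int S_l\to r$.

Expand $S_{l-1}$ by the second identity in Property A.1 (i). The coefficients of that identity sum to one over the even indices, and also over the odd indices. Hence $S_{l-1}$ is a combination of the terms of $S_l$ with coefficients in $[0,1]$. These coefficients equal one except possibly for the first $r$ and the last $r$ terms. Summing $S_l-S_{l-1}$ over $l\ge1$ gives the result. □

### A.2 Projections of simplices

**Property A.3** [Micchelli (1980)] *Let $\mu$ be the image of the uniform distribution on a $d$-simplex under an affine map to $\mathbb R^k$. If the map has rank less than $k$, then $\mu$ is supported in a hyperplane. Otherwise, consider the at most $\binom{d+1}k$ hyperplanes spanned by images of vertices. On each component of their complement, $\mu$ has a polynomial density of degree at most $d-k$.*

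## B A lower bound on the error

**Property B.1** *Under Assumption 2.1, if $f$ is not a polynomial of degree less than $m$ on $\Omega$, then $E_j(N)\ge C^{-1}N^{-Ld(m+j)}$ for every $L\ge1$.*

**Proof.** There are a multi-index $\alpha$ with $|\alpha|=m$ and a cube $Q_0\subset\Omega$ on which $\partial^\alpha f$ has constant sign and absolute value at least some $c_0>0$.

Let $G\in\mathscr N(L,N)$, and cut $Q_0$ into equal cubes of side $s$. A hyperplane meets a fraction $O(s)$ of these cubes. We can thus choose $s$ of order $N^{-Ld}$, independently of $G$, so that at least half of them avoid all the hyperplanes of Lemma 2.1. Write these cubes as $y_i+sQ$.

Fix a nonnegative $\chi\in C_c^\infty((0,1)^k)$ of integral one, and put

$$\varphi(y):=\sum_i(\partial^\alpha\chi)\Big(\frac{y-y_i}s\Big).$$

On each of the chosen cubes, $G(X)$ has a polynomial density of degree less than $m$. Integration by parts gives $E\varphi(G(X))=0$. It also gives

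$$\Big|\int\varphi f\Big|=s^m\Big|\sum_i\int\chi\Big(\frac{y-y_i}s\Big)\partial^\alpha f(y)\,dy\Big|\ge\frac{c_0}2\operatorname{vol}(Q_0)\,s^m.$$

Since $\sup|\varphi|=O(1)$ and $\operatorname{Lip}\varphi=O(1/s)$, we obtain $\operatorname{dist}_j(G(X),f)\ge C^{-1}s^{m+j}$, as required.

When $k=1$, we also have $\int|\varphi'|=O(1/s)$. One more integration by parts shows that the cumulative distribution functions differ somewhere by at least $C^{-1}s^{m+1}$. □
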